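# A Linear-Growth Kernel Algorithm for Linear Optimization with Complexity Governed by the Largest Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract** We describe a large-update primal interior-point algorithm for linear optimization whose search direction comes from a kernel function with a linear growth term. Let $n$ be the number of variables, and let $k$ be a known bound on the size of the circuits (minimal dependent sets of columns) of the constraint matrix. Started from a well-centered strictly feasible pair with duality gap $\Gamma_0$, the algorithm finds a primal $\epsilon$-solution in $O(k\log n\log(\Gamma_0/\epsilon))$ iterations. In exact arithmetic an iteration costs $O(k^8\log^5 n)$ matrix products, after a preprocessing step whose length is logarithmic in the norm of one simplex tableau. For small circuits the parallel running time therefore depends on $n$ only through logarithms, whatever the rank and the circuit imbalance. The known general iteration bounds grow with the square root of the rank. For matrices with a given tree-depth decomposition of bounded depth, the total work is also nearly linear. No improvement is claimed when the circuits are large.

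**Keywords** Linear optimization · Interior-point methods · Kernel functions · Circuits · Parallel complexity

## 1 Introduction

Our subject is the linear optimization (LO) problem

$$\text{(P)}\qquad z^*=\min\{c^Tx: Ax=b,\ x\ge 0\},$$

with $A\in\mathbb R^{m\times n}$ of rank $m<n$. The slack vectors of the dual problem are the nonnegative members of

$$\mathcal S=\{c-A^Ty: y\in\mathbb R^m\}.$$

We suppose that a feasible $x^0>0$ and a vector $s^0\in\mathcal S$ with $s^0>0$ are given, and we put

$$\Gamma_0=(x^0)^Ts^0,\qquad \rho=\Gamma_0/\min_i x^0_is^0_i\ \ge n .$$

The pair is *well centered* if $\rho=O(n)$. For the customary choice $x^0=s^0=e$, the all-one vector, we have $\rho=\Gamma_0=n$. An *$\epsilon$-solution* is a feasible $x$ with $c^Tx\le z^*+\epsilon$.

Kernel-based interior-point methods measure centrality by $\Psi(v)=\sum_i\psi(v_i)$, where $v=\sqrt{xs/\mu}$. They obtain their directions by projecting $-\nabla\Psi(v)$ onto two orthogonal subspaces. Peng et al. [1] reached the large-update bound $O(\sqrt n\log n\log(n/\epsilon))$ in this way, and further kernels were compared in [2]. Bai, Lesaja, Roos, Wang and El Ghami [3] then let the growth term range from linear to quadratic:

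$$\psi_{p,q}(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad 0\le p\le 1,\ q>1 .$$

Their large-update bound is $O(q\,n^{(p+q)/(q(p+1))}\log(n/\epsilon))$. It deteriorates as $p$ decreases and is linear in $n$ at $p=0$. This leaves open whether slow growth can ever be an advantage.

Linear growth has one property that the other growth rates lack: its derivative is bounded. Orthogonal projection destroys this property, because it can magnify the maximum norm by a factor of order $\sqrt n$. We preserve it by choosing the dual vector so that no projection is needed. Our kernel function is

$$\psi(t)=\max\{1-t,\ \sigma(t-1)\},\qquad t\in\mathbb R,\quad 0<\sigma<1. \tag{1}$$

The right branch is the growth term of $\psi_{0,q}$, given a small slope $\sigma$. The left branch is a finite barrier term; finite barriers were used earlier in [4]. We evaluate $\Psi$ at $v=xs/\mu$, where $s\in\mathcal S$ need not be nonnegative. With $X=\operatorname{diag}(x)$, the centering equation becomes

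$$AXd=0,\qquad d\in-\partial\Psi(xs/\mu),\qquad s\in\mathcal S. \tag{2}$$

Every solution has $\|d\|_\infty\le1$, so a constant stepsize is possible.

System (2) states that $s$ minimizes $\Psi(xs/\mu)$ over $\mathcal S$, which is again an LO problem. We therefore use a relaxation that is much easier to satisfy.

**Definition 1.1** A vector $d$ with $AXd=0$ is *admissible* at $(x,\mu)$ if there are *witnesses* $s^1,\dots,s^N\in\mathcal S$ such that

$$f_i-2\sigma\le d_i\le 1+\sigma\qquad(1\le i\le n), \tag{3}$$

$$c^TXd\le\mu\,(2\rho-\bar\Psi). \tag{4}$$

Here $f_i$ is the fraction of the witnesses with $x_is_i^j<\mu$, and $\bar\Psi=\frac1N\sum_j\Psi(xs^j/\mu)$.

A *circuit* of $A$ is a minimal linearly dependent set of columns. Throughout, $k\le n$ is a known integer such that no circuit has more than $k$ elements. The algorithm is given in Fig. 1.

> **Algorithm for LO**
>
> Step 1. Set $T:=k\lceil 20\log\rho+80\rceil$, $\sigma:=1/(2T)$ and $\theta:=1/32$.
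> Step 2. Set $x:=x^0$ and $\Gamma:=\Gamma_0$.
> Step 3. While $\Gamma>\epsilon$, carry out Steps 4–6 (an outer iteration).
> Step 4. Set $\mu:=\Gamma/(40\rho T)$.
> Step 5. Do $T$ times: find $d$ admissible at $(x,\mu)$ and set $x:=x(e+d/2)$.
> Step 6. Set $\Gamma:=(1-\theta)\Gamma$.

**Fig. 1** The algorithm

We prove that $O(k\log\rho\log(\Gamma_0/\epsilon))$ inner iterations suffice (Theorem 4.1). After preprocessing, each of them needs only $O(k^8\log^5\rho)$ matrix products (Theorem 4.2). The algorithm never has to find a circuit.

One always has a bound $k\le m+1$, but the circuits can be far smaller. By Lemma 2.3, the following values of $k$ are valid.

- For a block-angular matrix with $r$ linking rows and at most $r'$ rows per block, $k=(r+1)(r'+1)$, however many blocks there are.
- For $l$ nested levels of blocks with at most $r$ rows each, $k=(r+1)^l$.
- For a network flow problem with $r$ arbitrary side constraints, $k$ is $r+1$ times the length of a longest undirected cycle.

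In each case $k$ can be constant while $m$ and $n-m$ are both of order $n$.

The closest general result is that of Lee and Sidford [5], who need $\sqrt m\,\log(1/\epsilon)$ iterations up to logarithmic factors. Dong et al. [6] exploit small tree-width to make iterations cheap, but still take about $\sqrt n$ of them. Methods based on circuit imbalance [7] remove the dependence on $\epsilon$ and remain polynomial in $n$. For block structures, Cslovjecsek et al. [8, 9] give strongly polynomial parallel algorithms, in which the exponent of $\log n$ grows exponentially with the depth of the structure. Vladu [10] obtains about $n^{1/3}$ iterations for quadratic problems with symmetric M-matrices. We know of no earlier bound, for the iterations or for the parallel time of a polynomial-work method, that is polynomial in $k$ and $\log n$.

Several ideas are borrowed. The counting argument of Sects. 3.1 and 3.2 is Clarkson's iterated reweighting [11], applied to all circuits at once. Flow algorithms whose number of rounds is polynomial in the path length [12] are similar in spirit. Our correctors are matrix analogues of oblivious routings [13], and their use as preconditioners follows [14, 15]. The subproblem in Sect. 3.4 resembles the matrix problem of [16]. Carrying a preconditioner along a homotopy is a familiar device, used for example in [17].

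Section 2 collects properties of the kernel function and of circuits. Section 3 analyzes one outer iteration and shows how to compute the directions. The complexity bounds are in Sect. 4, and Sect. 5 concludes.

Products and quotients of vectors are componentwise, $t_+=\max\{t,0\}$, and logarithms are natural. For a matrix, $\|M\|$ is the largest absolute row sum. Thus $\|Mw\|_\infty\le\|M\|\|w\|_\infty$ and $\|M^Tw\|_1\le\|M\|\|w\|_1$. Arithmetic is exact. We often use the identity

$$x^Ts-\tilde x^Ts=c^Tx-c^T\tilde x\qquad(Ax=A\tilde x=b,\ s\in\mathcal S). \tag{5}$$

## 2 Properties of the Kernel Function and the Circuits

**Lemma 2.1** *If $w\in-\partial\Psi(v)$, then*

$$v^Tw\le n-\Psi(v),\qquad \sum_i (v_i)_+\le n+\Psi(v)/\sigma. \tag{6}$$

*Moreover, (2) has a solution, and every solution gives an admissible $d$.*

*Proof* We have $\psi(v_i)=(1-v_i)w_i$ and $w_i\le1$, which gives the first inequality. The second follows from $t_+\le1+\psi(t)/\sigma$.

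The nonnegative polyhedral function $\Psi(xs/\mu)$ attains its minimum on $\mathcal S$, and (2) is the optimality condition. Take $s$ as the only witness. Then (3) is clear, and $c^TXd=(xs)^Td\le\mu(n-\bar\Psi)$ gives (4). □

The next lemma is a Helly-type property.

**Lemma 2.2** *Let $\underline s,\bar s\in\mathbb R^n$. Suppose that for every set $J$ of at most $k$ indices some $s\in\mathcal S$ satisfies $\underline s_J\le s_J\le\bar s_J$. Then some $s\in\mathcal S$ satisfies $\underline s\le s\le\bar s$.*

*Proof* Singletons show that the intervals $I_i=[c_i-\bar s_i,\,c_i-\underline s_i]$ are nonempty. We use [18, Theorem 22.6]: if a subspace contains no point of $\prod_iI_i$, then its orthogonal complement contains a nonzero vector $u$ of minimal support such that $u^Tz>0$ for all $z\in\prod_iI_i$.

Apply this to the range of $A^T$. The support $J$ of such a vector $u$ is a circuit, so $|J|\le k$. Since $u^TA^Ty=0$ for all $y$, no $y$ has $(A^Ty)_i\in I_i$ for all $i\in J$. This contradicts the hypothesis. □

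**Lemma 2.3** *If all circuits of a matrix have at most $k$ elements and $r$ rows are appended, then all circuits of the new matrix have at most $(r+1)k$ elements.*

*Proof* Let $C$ be a new circuit. The new columns in $C$ have a one-dimensional null space, spanned by a vector with support $C$. The null space of the old columns in $C$ contains this vector and has dimension at most $r+1$. It has a basis of vectors supported on old circuits, and these circuits must cover $C$. □

A circuit of a block-diagonal matrix lies within one block. Together with Lemma 2.3, this gives the examples of Sect. 1.

*Remark 2.1* The usual self-dual embedding may create large circuits, but a big-$M$ construction does not. Let $A\hat x=b$ and $M>2\max\{\|\hat x\|_\infty,\|c\|_\infty\}$. Minimize $c^Tx+Me^T\tilde x$ over nonnegative $(x,\tilde x,\xi)$ subject to

$$Ax-A\tilde x=b,\qquad e^Tx+e^T\tilde x+\xi=e^T\hat x+(2n+1)M.$$

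The point $(Me+\hat x,Me,M)$ and the slack vector $(c+Me,2Me,M)$ are strictly feasible, with $\rho\le9(2n+1)$. By Lemma 2.3 the circuits have at most $2\max\{k,2\}$ elements. If (P) is solvable and $M$ is large enough, the optimal value is unchanged.

To compute directions we need to restore feasibility with little change in the maximum norm.

**Definition 2.1** Let $x>0$ be any positive vector. A matrix $R\in\mathbb R^{n\times n}$ is a *corrector* for $x$ if $AXR=AX$ and $R=HAX$ for some matrix $H$.

The second condition says that $R$ vanishes on the null space of $AX$. Three facts follow directly from the definition.

- Any two correctors for $x$ satisfy $RR'=R$.
- Convex combinations of correctors for $x$ are correctors for $x$.
- If $W=\operatorname{diag}(w)$ with $w>0$, then $W^{-1}RW$ is a corrector for $wx$, and

$$\|W^{-1}RW\|\le\frac{\max_i w_i}{\min_i w_i}\,\|R\|. \tag{7}$$

**Lemma 2.4** *Every $x>0$ has a corrector $R^*$ with $\|R^*\|\le k$.*

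*Proof* Put $\hat A=AX$. For a basis $B$, let $R_B$ have the tableau $\hat A_B^{-1}\hat A$ in the rows indexed by $B$, and zeros in the other rows. This is a corrector. Let $\Delta_B=|\det\hat A_B|$ and $Z=\sum_B\Delta_B$, and define $R^*=\sum_B\Delta_BR_B/Z$.

By Cramer's rule, $\Delta_B|(R_B)_{ij}|=\Delta_{B-i+j}$ for $i\in B$ and $j\notin B$. Grouping the terms by $B'=B-i+j$ gives

$$Z\sum_j|R^*_{ij}|\le\sum_{B\ni i}\Delta_B+\sum_{B'\not\ni i}\Delta_{B'}\,\bigl|\{j\in B':\ B'-j+i\text{ is a basis}\}\bigr| .$$

Each index $j$ counted here lies in the unique circuit contained in $B'+i$. There are thus at most $k-1$ of them, and the right-hand side is at most $kZ$. □

## 3 Analysis of the Algorithm

Throughout this section, $\Gamma=40\rho T\mu$. A feasible $x>0$ is called *$\Gamma$-centered* if $c^Tx-z^*\le\Gamma$ and there is an $\hat s\in\mathcal S$ with

$$x\hat s\ge\frac{\mu}{2}\,e,\qquad x^T\hat s\le16\,\Gamma. \tag{8}$$

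The vector $\hat s$ is used only in the analysis. The point $x^0$ is $\Gamma_0$-centered, with $\hat s=s^0$.

### 3.1 Growth Behavior of the Iterates During an Outer Iteration

Let $x^{(0)},\dots,x^{(T)}$ be the iterates of one outer iteration. Assume that $x^{(0)}$ is $\Gamma$-centered, with $\hat s$ as in (8). Let $f^t_i$ and $\bar\Psi_t$ be the quantities of Definition 1.1 at $x^{(t)}$.

**Lemma 3.1** *The iterates are feasible and positive, and the following statements hold.*

(i) $x^{(t')}\ge\frac12x^{(t)}$ *whenever* $t\le t'$.

(ii) $(x^{(t)})^T\hat s\le17\,\Gamma$ *for all* $t$.

(iii) $\sum_{t<T}f_i^t\le T/(2k)$ *for all* $i$.

*Proof* Feasibility follows from $AXd=0$. By (3),

$$\frac{x_i^{(t+1)}}{x_i^{(t)}}\ge1-\sigma+\frac{f^t_i}2\ge(1-\sigma)\Bigl(1+\frac{f_i^t}{2}\Bigr)\ge(1-\sigma)\Bigl(\frac32\Bigr)^{f_i^t}. \tag{9}$$

Since $(1-\sigma)^T\ge\frac12$, this proves positivity and (i).

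By (4),

$$c^Tx^{(t+1)}\le c^Tx^{(t)}+\rho\mu-\tfrac12\mu\bar\Psi_t. \tag{10}$$

The objective therefore never exceeds its initial value by more than $T\rho\mu=\Gamma/40$. Now (ii) follows from (5) and (8).

For (iii), put $F_i=\sum_tf_i^t$. By (9), (ii) and (8),

$$\frac12\Bigl(\frac32\Bigr)^{F_i}\le\frac{x_i^{(T)}\hat s_i}{x_i^{(0)}\hat s_i}\le\frac{34\,\Gamma}{\mu}=1360\,\rho T .$$

Write $T=k\lambda$, so that $\lambda\ge20\log\rho+80$. Using $k\le\rho$ and $\log\lambda\le2+\lambda/20$, we get

$$F_i\log\tfrac32\le8+2\log\rho+\log\lambda\le\frac\lambda8+\frac\lambda{20}<\frac\lambda2\log\tfrac32 .$$

Hence $F_i\le\lambda/2=T/(2k)$. □

The proof of (ii) for a given $t$ uses only the first $t$ steps.

### 3.2 Decrease of the Gap During an Outer Iteration

No single witness need be dual feasible. By Lemma 3.1(iii), however, each dual constraint is violated only rarely. Any $k$ constraints are therefore often satisfied together, and Lemma 2.2 makes this sufficient.

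**Theorem 3.1** *If $x^{(0)}$ is $\Gamma$-centered, then $x^{(T)}$ is $(1-\theta)\Gamma$-centered.*

*Proof* Choose $t$ uniformly from $\{0,\dots,T-1\}$, and then choose $\tilde s$ uniformly among the witnesses used at $x^{(t)}$. Define

$$\underline s=\frac{\mu}{2x^{(T)}},\qquad \bar s=2\,\mathbb E[\tilde s_+].$$

Let $|J|\le k$, and let $\mathcal E$ be the event that $x_i^{(t)}\tilde s_i\ge\mu$ for all $i\in J$. By Lemma 3.1(iii), the inequality for any one index fails with probability at most $1/(2k)$. Hence $\Pr(\mathcal E)\ge\frac12$.

The vector $s^J=\mathbb E[\tilde s\mid\mathcal E]$ lies in the affine space $\mathcal S$ and satisfies $s^J\le\bar s$. By Lemma 3.1(i), it also satisfies $s^J_i\ge\underline s_i$ for $i\in J$. Lemma 2.2 now yields

$$s\in\mathcal S\qquad\text{with}\qquad 0<\underline s\le s\le\bar s .$$

Put $D=c^Tx^{(0)}-c^Tx^{(T)}$. Summing (10) gives

$$\mu\sum_t\bar\Psi_t\le2D+\Gamma/20 .$$

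Using $x^{(0)}\le2x^{(t)}$, then (6), and then $1/\sigma=2T$, we obtain

$$(x^{(0)})^Ts\le4\,\mathbb E\sum_i\bigl(x^{(t)}_i\tilde s_i\bigr)_+\le4n\mu+8\mu\sum_t\bar\Psi_t\le16D+\frac\Gamma2. \tag{11}$$

The last step uses $4n\mu\le\Gamma/10$.

Let $\gamma=c^Tx^{(0)}-z^*$. Since $s$ is dual feasible, $\gamma\le(x^{(0)})^Ts$. Thus (11) gives $D\ge\gamma/16-\Gamma/32$, and

$$c^Tx^{(T)}-z^*=\gamma-D\le\frac{15}{16}\gamma+\frac{\Gamma}{32}\le(1-\theta)\Gamma .$$

Also $D\le\gamma\le\Gamma$. By (5) and (11),

$$(x^{(T)})^Ts\le15D+\frac\Gamma2\le\frac{31}2\Gamma=16(1-\theta)\Gamma .$$

Finally, $x^{(T)}s\ge\frac\mu2e$. So $s$ satisfies (8) for the updated parameters. □

### 3.3 Determining the Search Direction

**Lemma 3.2** *Let $x=x^{(t)}$, and let $R$ be a corrector for $x$ with $\|R\|\le K$, where $K\ge1$. An admissible direction can be computed in $O(K^4T^4\log n)$ rounds. Each round consists of $O(1)$ products of $R$ or $R^T$ with a vector and $O(n)$ further operations.*

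*Proof* Put $z^0=(I-R)^TXc$. Since $R^T=XA^TH^T$, we have $z^0+R^T\xi\in X\mathcal S$ for every $\xi$. Since $AX(I-R)=0$, we also have $z^0=(I-R)^TX\hat s$. By Lemma 3.1(ii),

$$\|z^0\|_1\le(1+K)\,17\,\Gamma\le34K\Gamma. \tag{12}$$

Set

$$\Lambda=70KT\Gamma,\qquad \delta=\frac{\rho\mu}{\Lambda}=\frac1{2800KT^2}.$$

Run the rule of Lemma A.1(ii) with $G=K$ and this $\delta$. It takes $N=O(K^4T^4\log n)$ rounds. When it proposes $\xi^j$, compute

$$z^j=z^0+\Lambda R^T\xi^j,\qquad w^j_i=\begin{cases}1,& z^j_i<\mu,\\-\sigma,& z^j_i\ge\mu,\end{cases}$$

and return the gain vector $Rw^j$. Let $\bar w$ be the average of the $w^j$. We claim that $d=(I-R)\bar w$ is admissible, with the witnesses $s^j=z^j/x\in\mathcal S$.

Clearly $AXd=0$ and $c^TXd=(z^0)^T\bar w$. Since $w^j\in-\partial\Psi(z^j/\mu)$, inequality (6) and Lemma A.1(ii) give

$$\mu(n-\bar\Psi)\ge\frac1N\sum_j(z^j)^Tw^j\ge c^TXd+\Lambda\bigl(\|R\bar w\|_\infty-\delta\bigr).$$

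Consequently,

$$c^TXd+\Lambda\|R\bar w\|_\infty\le\mu(2\rho-\bar\Psi), \tag{13}$$

which proves (4).

By (12), $|c^TXd|\le34K\Gamma$. Since $2\rho\mu\le\Gamma$, (13) implies $\Lambda\|R\bar w\|_\infty\le35K\Gamma$. This says that $\|d-\bar w\|_\infty\le\sigma$. As $f_i-\sigma\le\bar w_i\le1$, (3) follows. □

### 3.4 Updating the Corrector

The corrector of Lemma 2.4 is a sum over all bases, so we cannot form it directly. Its existence is nevertheless enough to improve any corrector that is nearly as good.

**Lemma 3.3** *Given a corrector $R$ for $x$ with $\|R\|\le4k$, a corrector $R'$ for $x$ with $\|R'\|\le2k$ can be computed in $O(k^8\log^2n)$ rounds. Each round consists of $O(1)$ products of $n\times n$ matrices and $O(n^2)$ further operations.*

*Proof* Let $\mathcal Y=\{Y:\|Y\|\le k\}$. For $1\le l\le n$, let $g_l(Y)$ be the 1-norm of row $l$ of $RY-R$, and let $g_{n+l}(Y)$ be the 1-norm of row $l$ of $YR-Y$. These $2n$ functions are convex and take values in $[0,8k^2]$ on $\mathcal Y$. They all vanish at the corrector $R^*\in\mathcal Y$ of Lemma 2.4.

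*Step 1: making one weighted average small.* Fix a positive probability vector $\pi=(\pi',\pi'')\in\mathbb R^{2n}$, and let $\varphi=\sum_l\pi_lg_l$. A subgradient of $\varphi$ at $Y$ is

$$E=R^T\operatorname{diag}(\pi')\operatorname{sign}(RY-R)+\operatorname{diag}(\pi'')\operatorname{sign}(YR-Y)\,(R-I)^T,$$

where signs are taken entrywise. Every entry in row $i$ of $E$ is bounded in absolute value by

$$G_i=\sum_l\pi'_l|R_{li}|+5k\pi''_i,\qquad\text{and}\qquad\sum_iG_i\le5k .$$

Run one copy of the rule of Lemma A.1(ii) for each row $i$, with $G=G_i$ and $\delta=G_i/(50k^2)$. All copies use the same number $N=O(k^4\log n)$ of rounds. In round $j$, row $i$ of $Y^j$ is $k$ times the proposal of copy $i$. That copy receives as its gain the negative of row $i$ of the subgradient $E^j$ at $Y^j$.

The rows of $R^*$ have 1-norm at most $k$. Summing the guarantees over the rows therefore gives

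$$\frac1N\sum_j\langle E^j,Y^j-R^*\rangle\le\sum_i\frac{kG_i}{50k^2}\le\frac1{10}.$$

By convexity and $\varphi(R^*)=0$, the average $Y(\pi)\in\mathcal Y$ of the $Y^j$ satisfies $\varphi(Y(\pi))\le\frac1{10}$.

*Step 2: making all the functions small.* Let the rule of Lemma A.1(i) choose $\pi$, with $G=8k^2$, $\delta=\frac1{10}$ and gains $g_l(Y(\pi))$. After $O(k^4\log n)$ calls of Step 1, the average $Y\in\mathcal Y$ of the matrices $Y(\pi)$ has $g_l(Y)\le\frac15$ for every $l$. That is,

$$\|RY-R\|\le\tfrac15,\qquad\|YR-Y\|\le\tfrac15 .$$

*Step 3: restoring exactness.* Put $R'=R+(I-R)YR$. Then $AXR'=AX$, and $R'$ has $R$ as a right factor, so $R'$ is a corrector. Since $R^2=R$,

$$R'=Y+(YR-Y)-(RY-R)R .$$

Hence $\|R'\|\le k+\frac15+\frac45k\le2k$. □

## 4 Complexity of the Algorithm

Let $0<\epsilon\le\Gamma_0/2$, and write $L=\log(\Gamma_0/\epsilon)$. Parallel time means the depth of a computation made of arithmetic operations and comparisons.

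### 4.1 Bounds in Terms of the Largest Circuit

**Theorem 4.1** *Suppose that no circuit of $A$ has more than $k$ elements. For any choice of admissible directions, the algorithm of Fig. 1 returns an $\epsilon$-solution of* (P) *after at most*

$$k\,\lceil20\log\rho+80\rceil\,\lceil32L\rceil$$

*inner iterations. For $x^0=s^0=e$ this is $O(k\log n\log(n/\epsilon))$.*

*Proof* By Theorem 3.1 and induction, $x$ is $\Gamma$-centered whenever Step 3 is reached. In particular, $c^Tx-z^*\le\Gamma$. After $\lceil32L\rceil$ outer iterations we have $\Gamma\le\epsilon$, and each outer iteration consists of $T$ inner iterations. □

The following theorem is our main result.

**Theorem 4.2** *Suppose that no circuit of $A$ has more than $k$ elements. Suppose also that the scaled tableau $(AX^0)_B^{-1}AX^0$ is given for one basis $B$, and let $\tau$ be its norm. Then an $\epsilon$-solution of* (P) *can be computed deterministically in*

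$$O\bigl(k^9L\log^6\rho+k^8\log^2n\,\log(2\tau)\bigr)$$

*rounds. Each round consists of $O(1)$ products of matrices of order at most $n$ and $O(n^2)$ further operations, and takes parallel time $O(\log n)$.*

*Proof* We first construct a corrector for $x^0$. Multiply the coordinates of $x^0$ in $B$ by $2^r$, where $r=\lceil\log_2\tau\rceil$. For this vector, the corrector $R_B$ from the proof of Lemma 2.4 has norm at most $1+\tau/2^r\le2k$. Now halve these coordinates $r$ times. By (7), each halving raises the norm to at most $4k$, and Lemma 3.3 brings it back to at most $2k$. This accounts for the second term of the bound.

In each inner iteration we apply Lemma 3.2 with $K=2k$, which takes $O(k^8\log^5\rho)$ rounds. By (3), the components of $e+d/2$ lie between $1-\sigma$ and $(3+\sigma)/2$. Their ratios are at most 2, because $\sigma\le\frac15$. So (7) gives a corrector of norm at most $4k$ for the new iterate, and Lemma 3.3 again reduces the norm to at most $2k$. Theorem 4.1 now gives the first term.

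Apart from matrix products, the rounds involve only entrywise operations and sums of at most $2n$ numbers. This gives the bound on the parallel time. □

Thus, if $k$, $L$, $\log\rho$ and $\log\tau$ are polylogarithmic in $n$, then (P) is solved in polylogarithmic parallel time with polynomial work. The ratios between the entries of a circuit vector play no further role.

The dual problem can be written in standard form in the variables $s$, and its circuits are then the cocircuits of $A$. If these are small, the same theorems give an $\epsilon$-solution of the dual.

### 4.2 Bounds for Matrices with Explicit Correctors

For two classes of matrices a corrector can be written down, so the dense products of Lemma 3.3 are unnecessary. The first class consists of the matrices of dual tree-depth at most $h$.

**Theorem 4.3** *Suppose that the rows of $A$ are the nodes of a given rooted forest with $h$ levels, and that the nonzero entries of each column lie on one path from a root to a leaf. Then an $\epsilon$-solution of* (P) *can be computed in parallel time $2^{O(h)}L\log^7\rho$, with $2^{O(h)}nL\log^6\rho$ operations in total.*

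*Proof* Deleting the roots one level at a time and applying Lemma 2.3 shows that we may take $k=\min\{2^h,n\}$.

Let $a_r$ be row $r$ of $AX$, written as a column vector. Let $J_r$ be the set of columns with a nonzero entry in $r$ or in a descendant of $r$. The sets $J_r$ of one level are disjoint. Put $Q_{h+1}=I$, and for $l=h,\dots,1$ define

$$w_r=Q_{l+1}^Ta_r\quad(r\text{ in level }l),\qquad Q_l=Q_{l+1}\Bigl(I-\sum_{r\text{ in level }l}\frac{\operatorname{sign}(w_r)\,w_r^T}{\|w_r\|_1}\Bigr).$$

By induction, $w_r-a_r$ is a combination of the rows that descend from $r$. So $w_r$ is supported in $J_r$, and it is nonzero because $A$ has full row rank.

Disjointness of the supports gives $a_r^TQ_l=0$ for $r$ in level $l$. It also shows that the factor in parentheses has norm at most 2. If $u$ is orthogonal to all rows in levels $l,\dots,h$, then inductively $Q_{l+1}u=u$. Hence $w_r^Tu=0$ for $r$ in level $l$, and $Q_lu=u$.

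Thus $Q_1$ is a projection onto the null space of $AX$, and $R=I-Q_1$ is a corrector with $\|R\|\le2^h+1$.

In factored form, $R$ and $R^T$ can be applied with $O(hn)$ operations in parallel time $O(h\log n)$. All the $w_r$ of one level are obtained by applying $Q_{l+1}^T$ to the sum of the rows of that level. The claim now follows from Lemma 3.2 and Theorem 4.1. □

In contrast with [8, 9], the exponent of the logarithm does not depend on $h$. On the other hand, our bound depends on $\epsilon$.

**Theorem 4.4** *Let $\kappa$ be a known bound on $\|u\|_1/|u_i|$, over all null vectors $u$ of $A$ whose support is a circuit and all $i$ in that support. Then an $\epsilon$-solution of* (P) *can be computed by solving $O(\kappa^9L\log^6\rho)$ linear systems with matrices of the form $AXA^T$. Each system is accompanied by $O(1)$ products with $A$ or $A^T$ and $O(n)$ further operations.*

*Proof* Every circuit has at most $\kappa$ elements. The matrix $R=A^T(AXA^T)^{-1}AX$ is a corrector for $x$. Its $i$th row is the transpose of $XA^T(AXA^T)^{-1}A_i$, where $A_i$ is column $i$ of $A$.

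A weighted least-norm solution of a linear system is a convex combination of its basic solutions [19]. Each basic solution of $Aw=A_i$ has 1-norm at most $\kappa$. Hence $\|R\|\le\kappa$, and Lemma 3.2 and Theorem 4.1 apply. □

## 5 Conclusions

In the Newton-based analysis of [3], slower growth of the kernel function gives weaker bounds. We have shown that linear growth becomes an advantage when the centering equation is imposed at a freely chosen dual vector. The stepsize is then constant, and the size of the largest circuit takes the place of the dimension.

Small circuits are used twice. Lemma 2.2 combines many infeasible dual vectors into a feasible one, which bounds the number of iterations. Lemma 2.4 guarantees a corrector of small norm, which bounds the cost of an iteration.

The results have limits. For a general matrix $k$ may be as large as $m+1$, and then nothing is gained. The dual solution in Theorem 3.1 is shown to exist but is not computed. We have not analyzed rounding errors, and the powers of $k$ in Theorem 4.2 are too large to suggest a practical method. It remains open whether the total number of rounds can be reduced to about $\sqrt k$, which would extend the bound of [5], and whether small tree-width can replace small circuits.

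## Appendix: A Technical Lemma

The following is the standard guarantee for multiplicative weights [20]. We include the short proof.

**Lemma A.1** *Let $0<\delta\le G$ and $\nu\ge2$. In rounds $j=1,\dots,N$, a rule proposes a vector and then receives a gain $g^j\in\mathbb R^\nu$ with $\|g^j\|_\infty\le G$. The gain may depend on the proposal. Let $\bar g$ be the average gain. There are deterministic rules, using $O(\nu)$ operations per round, with the following properties.*

(i) *If $N\ge4(G/\delta)^2\log\nu$, the proposals $\pi^j$ are positive probability vectors, and*
$$\frac1N\sum_j(\pi^j)^Tg^j\ge\max_l\bar g_l-\delta .$$

(ii) *If $N\ge4(G/\delta)^2\log(2\nu)$, the proposals satisfy $\|\xi^j\|_1\le1$, and*
$$\frac1N\sum_j(\xi^j)^Tg^j\ge\|\bar g\|_\infty-\delta .$$

*Proof* Let $\beta=\delta/(2G^2)$, $\omega^1=e$, $\omega^{j+1}=\omega^j(e+\beta g^j)$ and $\pi^j=\omega^j/e^T\omega^j$. For $|t|\le\frac12$ we have $t-t^2\le\log(1+t)\le t$. Hence, for every $l$,

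$$\beta N\bar g_l-N\beta^2G^2\le\log\omega_l^{N+1}\le\log e^T\omega^{N+1}\le\log\nu+\beta\sum_j(\pi^j)^Tg^j .$$

Dividing by $\beta N$ proves (i). For (ii), apply (i) to the gains $(g^j,-g^j)$, and let $\xi^j$ be the difference of the two halves of $\pi^j$. □
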